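\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}

\begin{document}

\title{A Short Proof that Projection Removes Incidental Parameters without Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main identification result of Chesher, Rosen, and Zhang (2026): projecting unrestricted individual effects out of a panel model leaves the identified set unchanged. The set of feasible values of the model's variables is taken to be Borel, making explicit the measurability that the result presupposes. The substance of the result is that a value of the individual effect can be chosen measurably. That step is asserted in the original proof and is ordinarily supplied by the theory of analytic sets or capacities. Here it is carried out directly, using Cauchy sequences and countable additivity. The same construction proves the companion result on moment restrictions without random set theory. Its support function inequalities are obtained whenever an integrable selection exists, a proviso which cannot be omitted.
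\end{abstract}

\section{Introduction}

Fixed effects disappear from a \emph{linear} panel model when its equations are differenced. In a \emph{nonlinear} model there is usually no such transformation, and estimating the effects from a short panel runs into the incidental parameter problem of \citet{NS}.

\citet{CRZ}, henceforth CRZ, propose to remove the effects by projection. Let $Y$ denote outcomes, $X$ explanatory variables, $U$ the unobservables that vary within units, and $V$ those that do not. A structural function determines which values of $(Y,X,U,V)$ are feasible. Projection retains the values of $(Y,X,U)$ that are feasible for some value of $V$. The main result of CRZ, their Proposition 1, is that the original and projected models have the same identified set.

One inclusion is immediate. For the other, it is known that each realization of $(Y,X,U)$ can be completed by some value of $V$, and these values must be assembled into a random vector. CRZ assert in one sentence that this can be done. The assertion is a measurable selection theorem, and it holds the whole difficulty of the proposition. The benchmark for a complete proof is therefore the argument of CRZ together with the simplest available proof of that theorem.

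This paper makes two contributions.

\begin{enumerate}
\item Proposition 1 of CRZ is proved from first principles for every model whose feasible sets are Borel. Structural functions may be dynamic, discontinuous and multi-valued, and individual effects may be multidimensional and unbounded. The individual effect is constructed in two short steps. No selection theorem, projection theorem, capacity or compactness argument is used.

\item The same construction gives their Proposition 2, on moment restrictions, without the convexity and support function theorems for Aumann expectations on which their proof relies. Their requirement that the random set of moments be closed is not needed. The support function formula is stated with a proviso that their proof also uses, namely that an integrable selection exists.
\end{enumerate}

Section \ref{sec:general} states the main result, explains the construction, and compares it with earlier proofs, to which its ingredients are credited. Section \ref{sec:moments} treats moment restrictions, and Section \ref{sec:conclusion} has closing remarks. Proofs are in the Appendix, and none of them uses a result of CRZ.

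\section{The General Approach}\label{sec:general}

\subsection{Model and Notation}

The model is that of CRZ. With $Y^{t-1}$ collecting the outcomes before period $t$,
\begin{equation}\label{model}
Y_t\in f(Y^{t-1},X_t,V,U_t),\qquad t=1,\dots,T,
\end{equation}
where $f$ may be multi-valued and $V$ takes values in a set $\mathcal{R}_V$. The \emph{feasible set} of $f$ is
\[
\mathcal{R}(f)\equiv\{(y,x,u,v): v\in\mathcal{R}_V\text{ and } y_t\in f(y^{t-1},x_t,v,u_t)\text{ for all }t\}.
\]
A structure is a pair $(f,G_{U|X})$, in which $G_{U|X}$ is a conditional distribution for $U$ given $X$. A model $\mathcal{M}$ is a set of structures. Nothing is assumed about the dependence between $V$ and the other variables.

\medskip
\noindent\textbf{Restriction PM}: The Euclidean random vectors $Y,X,U,V$ live on a complete nonatomic probability space $(\Omega,\mathsf{L},\mathbb{P})$ and are generated according to (\ref{model}) by a structure in $\mathcal{M}$. The distribution $F_{YX}$ of $(Y,X)$ is known. For every structure in $\mathcal{M}$ the set $\mathcal{R}(f)$ is Borel. $\square$
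\medskip

CRZ do not spell out a measurability condition on $f$. The last sentence of the restriction supplies one, and it is discussed in Section \ref{sec:measurability}.

\subsection{Identification Analysis}

Call a triple $(\tilde Y,\tilde X,\tilde U)$, on any probability space, a \emph{coupling} of $F_{YX}$ and $G_{U|X}$ if $(\tilde Y,\tilde X)\sim F_{YX}$ and, for almost every $x$, the distribution of $\tilde U$ given $\tilde X=x$ is $G_{U|X}(\cdot|x)$.

\begin{definition}\label{def:id}
The identified set $\mathcal{I}(\mathcal{M},F_{YX})$ consists of the structures $(f,G_{U|X})\in\mathcal{M}$ for which there are a coupling $(\tilde Y,\tilde X,\tilde U)$ and a random vector $\tilde V$ such that $(\tilde Y,\tilde X,\tilde U,\tilde V)\in\mathcal{R}(f)$ almost surely.
\end{definition}

\subsubsection{Removing Individual Effects}

The projection of the feasible set and its two level sets are
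\begin{align*}
\mathcal{R}_{YXU}(f)&\equiv\{(y,x,u):(y,x,u,v)\in\mathcal{R}(f)\text{ for some }v\},\\
\mathcal{Y}(u,x;f)&\equiv\{y:(y,x,u)\in\mathcal{R}_{YXU}(f)\},\\
\mathcal{U}(y,x;f)&\equiv\{u:(y,x,u)\in\mathcal{R}_{YXU}(f)\}.
\end{align*}
Write $F_{Y|X}\preceq\mathcal{Y}(U,X;f)$ if some coupling has $\tilde Y\in\mathcal{Y}(\tilde U,\tilde X;f)$ almost surely. Write $G_{U|X}\preceq\mathcal{U}(Y,X;f)$ if some coupling has $\tilde U\in\mathcal{U}(\tilde Y,\tilde X;f)$ almost surely. These two statements and Definition \ref{def:id} are the conditional selectionability statements of CRZ, in the form in which their proof uses them.\footnote{One could instead ask for a separate coupling at almost every $x$. The proof of Proposition \ref{prop:main} covers that reading too, on applying it with $X$ held at $x$.}

\begin{proposition}[CRZ, Proposition 1]\label{prop:main}
Under Restriction PM, which includes that each $\mathcal{R}(f)$ is Borel,
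\begin{align}
\mathcal{I}(\mathcal{M},F_{YX})
&=\{(f,G_{U|X})\in\mathcal{M}:F_{Y|X}\preceq\mathcal{Y}(U,X;f)\}\label{Yform}\\
&=\{(f,G_{U|X})\in\mathcal{M}:G_{U|X}\preceq\mathcal{U}(Y,X;f)\}.\label{Uform}
\end{align}
\end{proposition}

The idea of the proof is as follows. Write $w=(y,x,u)$. If $V$ had countably many values, one would choose the first that is feasible with $w$. In general one can cut the feasible set into countably many cells, choose the first cell whose projection contains $w$, cut that cell again, and continue. The obstacle is that projections of cells need not be Borel, so these choices are not evidently measurable.

The remedy is to replace the projection of each cell by \emph{a Borel set of least probability lying between that projection and its closure}. Because the replacements are Borel, the choices are measurable. Because they have least probability, the search almost surely never gets stuck. Because they lie within the closures, the search ends at a point whose projection is $w$.

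\subsubsection{The Role of Measurability}\label{sec:measurability}

The set $\mathcal{R}(f)$ is Borel whenever $\mathcal{R}_V$ and the graph of $f$ are Borel. This covers Borel functions and measurable closed-valued correspondences. It covers the four examples in CRZ, with the CES substitution parameter $s\in[-\infty,1]$ recoded as $e^s$. Proposition \ref{prop:main} also holds if $\mathcal{R}(f)$ is only the projection of a Borel set, since the extra coordinates can be appended to $v$ in the proof.

Some measurability must be read into the proposition, for without any it is false under the continuum hypothesis.\footnote{Under that hypothesis there is a set $L\subset\mathbb{R}$ with the cardinality of the continuum that meets every meager set in a countable set \citep[Chapter 20]{Oxtoby}. Every nonatomic distribution is carried by a meager set, so gives $L$ probability zero. Let $b:[0,1]\to L$ be a bijection. Take $T=1$, no covariates, and $Y$ and $U$ uniform on $[0,1]$. Put $f(v,u)=u$ if $v=b(u)$, and $f(v,u)=2$ otherwise. The coupling $\tilde Y=\tilde U$ satisfies the projected model. Definition \ref{def:id} would require $\tilde V=b(\tilde U)$ almost surely, and so a nonatomic distribution carried by $L$.}

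Nor can the selection problem be bypassed. Given any Borel set $\mathcal{R}$ of pairs $(y,v)$, take $T=1$, let $X$ and $U$ be constant, and put $f(v)=\{y:(y,v)\in\mathcal{R}\}$. Proposition \ref{prop:main} then says that each distribution carried by the projection of $\mathcal{R}$ is the marginal of a distribution carried by $\mathcal{R}$. This is the measure extension form of von Neumann's selection theorem, on which see \citet{Lubin}.

\subsection{Related Literature on Measurable Selection}

The selection statement, Lemma \ref{lem:select} in the Appendix, is classical. There are two established ways of proving it.

The first is that of Jankov and of \citet{vN}. The Borel set is represented as a continuous image of $\mathbb{N}^{\mathbb{N}}$, and lexicographically least preimages are chosen. The resulting function is shown to be measurable for the $\sigma$-field generated by the analytic sets \citep[Theorem 18.1]{Kechris}. A second theorem, that analytic sets are universally measurable, is then needed before this function can be treated as a random variable.

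The second proceeds by approximation from within, in the manner of Choquet's capacitability theorem. Simplified accounts are given by \citet{Bass}, \citet{ET}, \citet{Lowther} and \citet{Theo}. The last of these represents the set by a Souslin scheme and makes the scheme monotone. Continuity of outer measure then yields a subset with compact sections whose projection loses probability at most $\varepsilon$. Compactness is used to interchange projection and intersection, and the least point of each section is selected. To reach Proposition \ref{prop:main} one must still remove the $\varepsilon$ and pass from scalar to vector $v$. Both routes deliver more than is needed here, such as a selection that does not depend on the measure, or one that respects a filtration.

The present proof also begins with a representation of Borel sets, but a single search then finishes the argument. There is no separate measurability theorem, as on the first route. There is no compact approximation or exhaustion, as on the second. Measurability of the projection is a by-product.

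The ingredients are old. The labels in Step 1 of the proof are a variant of the complete sequences of coverings of \citet{Frolik}. The descent through supersets of least measure in Step 2 is taken from the Szpilrajn-Marczewski proof that the Souslin operation preserves measurability \citep[Section 29]{Kechris}, which is the closest antecedent. Choosing least indices and passing to a limit is as in \citet{vN} and \citet{KRN}. The simplification lies in the observation that, when the supersets are kept within the closures, the measurability argument already constructs the selection. I have not seen this arrangement in print, although it may be familiar to specialists.

\section{Moment Restrictions}\label{sec:moments}

This section applies the construction to the second general result of CRZ. Let $Z_1,\dots,Z_T$ be vector-valued Borel functions of $x$, and stack their products with the scalars $u_t$ as
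\[
q(x,u)\equiv\bigl(Z_1(x)u_1,\dots,Z_T(x)u_T\bigr)\in\mathbb{R}^J.
\]
Strict and weak exogeneity correspond to different choices of the $Z_t$.

\medskip
\noindent\textbf{Restriction M}: The model comprises the structures with $f$ in a given class $\mathcal{F}$ and with $G_{U|X}$ such that $E[q(X,U)]=\mathbf{0}_J$. $\square$
\medskip

Define $\mathcal{Q}_f\equiv\{q(X,u):u\in\mathcal{U}(Y,X;f)\}$. A \emph{selection} of $\mathcal{Q}_f$ is a random vector on $\Omega$ that belongs to $\mathcal{Q}_f$ almost surely. The Aumann integral $\mathbb{E}_I[\mathcal{Q}_f]$ is the set of means of the integrable selections. With $\mathsf{cl}$ denoting closure, put
\[
\mathcal{F}_I\equiv\{f\in\mathcal{F}:\mathbf{0}_J\in\mathbb{E}_I[\mathcal{Q}_f]\},\qquad
\overline{\mathcal{F}_I}\equiv\{f\in\mathcal{F}:\mathbf{0}_J\in\mathsf{cl}\,\mathbb{E}_I[\mathcal{Q}_f]\}.
\]
The second set is the moment closure of \citet{Li}, who characterizes it by support functions in a general class of models. The support function of a set $\mathcal{A}$ is $h(\mathcal{A},r)\equiv\sup_{a\in\mathcal{A}}r\cdot a$.

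\begin{proposition}[cf.\ CRZ, Proposition 2]\label{prop:moments}
Under Restrictions PM and M the following hold.
\begin{enumerate}
\item[(i)] The identified set for $f$ is $\mathcal{F}_I$.
\item[(ii)] A function $f\in\mathcal{F}$ belongs to $\overline{\mathcal{F}_I}$ if and only if $\mathcal{Q}_f$ has an integrable selection and
\begin{equation}\label{support}
\min_{\lVert r\rVert=1}E[h(\mathcal{Q}_f,r)]\geq0.
\end{equation}
\item[(iii)] $\mathcal{F}_I\subseteq\overline{\mathcal{F}_I}$, with equality if every $\mathbb{E}_I[\mathcal{Q}_f]$ is closed.
\end{enumerate}
\end{proposition}

This differs from the statement in CRZ in two ways. First, $\mathcal{Q}_f$ need not be closed. Second, the existence of an integrable selection appears in (ii). The proof in CRZ treats this as a consequence of Restriction M. That is correct for the function generating the data, but not for every candidate $f$. For example, let $T=1$ and $Z_1=1$, and let $Y\geq0$ have infinite mean, generated by $Y=V+U$ with $U=0$. The candidate $f(v,u)=|u|$ has $\mathcal{Q}_f=\{-Y,Y\}$. It satisfies (\ref{support}), yet its Aumann integral is empty.

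CRZ obtain (ii) from Theorems 2.1.26 and 2.1.35 of \citet{Molchanov}. In the Appendix the first of these is replaced by a rounding argument, in the spirit of the proof of Lyapunov's theorem by \citet{Tardella}. The second is replaced by Lemma \ref{lem:select} and a standard truncation, as in \citet{HU}. The proof of (i) also checks that it is enough to consider selections on $\Omega$, although Definition \ref{def:id} allows any probability space. The idea there, that convexity makes randomization unnecessary, goes back to \citet{DWW}.

\section{Discussion and concluding remarks}\label{sec:conclusion}

For models with Borel feasible sets, the validity of projection rests on one elementary construction. The proof of Proposition \ref{prop:main} makes no use of nonatomicity. It also shows that any coupling satisfying the projected model can be completed on its own probability space, with $V$ a Borel function of $(Y,X,U)$. This explains why the dependence between $V$ and the other variables is left unrestricted: the individual effect that rationalizes the data is built from those very variables.

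The further results of CRZ, on Artstein's inequality and on particular models, have not been revisited here.

\appendix
\section{Proofs}

\begin{lemma}\label{lem:select}
Let $\mathcal{R}\subseteq\mathbb{R}^d\times\mathbb{R}^e$ be Borel, let $\pi(w,v)=w$, and let $\mu$ be a Borel probability measure on $\mathbb{R}^d$. There are Borel sets $\mathcal{D}\subseteq\pi(\mathcal{R})\subseteq\mathcal{H}$ with $\mu(\mathcal{H}\setminus\mathcal{D})=0$, and a Borel function $v:\mathbb{R}^d\to\mathbb{R}^e$, such that $(w,v(w))\in\mathcal{R}$ for all $w\in\mathcal{D}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:select}}.
\emph{Step 1: labels.} A \emph{label} is a function from $\mathbb{R}^{d+e}$ to $\mathbb{N}$. Say that a countable family of labels \emph{seals} a set $\mathcal{E}$ if every sequence in $\mathcal{E}$ along which each label is eventually constant converges to a point of $\mathcal{E}$.

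Closed sets can be sealed. For each $j$, partition space into numbered cubes of side $1/j$, and let the $j$th label of a point be the number of its cube. A sequence along which each of these labels is eventually constant is Cauchy. Next, if $\mathcal{E}_1,\mathcal{E}_2,\dots$ can be sealed, their pooled labels seal $\bigcap_i\mathcal{E}_i$. The pooled labels seal $\bigcup_i\mathcal{E}_i$ once one more is added, namely the least $i$ for which the point is in $\mathcal{E}_i$ (or $1$ if there is none). So every Borel set can be sealed.\footnote{The sets $\mathcal{E}$ such that both $\mathcal{E}$ and its complement can be sealed form a $\sigma$-field. It contains the closed sets because open sets are countable unions of closed sets.}

\smallskip
\emph{Step 2: search.} Let the labels $N_1,N_2,\dots$ seal $\mathcal{R}$. For each finite string $s=(s_1,\dots,s_n)$ of natural numbers put
\[
\mathcal{R}_s\equiv\{z\in\mathcal{R}:N_1(z)=s_1,\dots,N_n(z)=s_n\},\qquad\mathcal{R}_\emptyset\equiv\mathcal{R},
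\]
and fix a point $z_s\in\mathcal{R}_s$ if there is one. Choose a Borel set $\mathcal{H}_s$ of least $\mu$-measure subject to
\begin{equation}\label{sandwich}
\pi(\mathcal{R}_s)\subseteq\mathcal{H}_s\subseteq\mathsf{cl}\,\pi(\mathcal{R}_s).
\end{equation}
The intersection of a minimizing sequence is such a set. Write $si$ for $s$ followed by $i$. Since $\mathcal{R}_s=\bigcup_i\mathcal{R}_{si}$, the set $\mathcal{H}_s\cap\bigcup_i\mathcal{H}_{si}$ also satisfies (\ref{sandwich}). By minimality, $\mathcal{H}_s\setminus\bigcup_i\mathcal{H}_{si}$ is null. Let $\mathcal{D}$ be what remains of $\mathcal{H}\equiv\mathcal{H}_\emptyset$ when these countably many null sets are removed.

For $w\in\mathcal{D}$ put $s^0=\emptyset$ and $s^{n+1}=s^ni$, where $i$ is the least index with $w\in\mathcal{H}_{s^ni}$. Such an index exists because $w\in\mathcal{H}_{s^n}\cap\mathcal{D}$. Each $s^n$ is a countably valued Borel function of $w$. By (\ref{sandwich}) there are points $z_n'\in\mathcal{R}_{s^n}$ with $\lVert\pi(z_n')-w\rVert<1/n$. Every label is eventually constant along
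\[
z_{s^1},\ z_1',\ z_{s^2},\ z_2',\ \dots,
\]
so this sequence converges to a point $z(w)\in\mathcal{R}$. The odd terms show that $z(w)$ is a Borel function of $w$. The even terms show that $\pi(z(w))=w$. Define $v$ by $z(w)=(w,v(w))$ on $\mathcal{D}$, and let it be constant elsewhere. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:main}}.
By the definition of the level sets, the conditions in (\ref{Yform}) and (\ref{Uform}) both say that some coupling $\tilde W=(\tilde Y,\tilde X,\tilde U)$ lies in $\mathcal{R}_{YXU}(f)$ almost surely. This holds if $(\tilde W,\tilde V)\in\mathcal{R}(f)$ almost surely for some $\tilde V$. Conversely, given such a coupling, apply Lemma \ref{lem:select} to $\mathcal{R}(f)$ and the distribution $\mu$ of $\tilde W$. Then $\mu(\mathcal{D})=\mu(\mathcal{H})=1$, so $\tilde V\equiv v(\tilde W)$ satisfies Definition \ref{def:id}. \hfill$\square$

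\bigskip
The proof of the main result is now complete. The remaining proof uses separation of convex sets in $\mathbb{R}^J$ and two standard facts of probability.
\begin{itemize}
\item \emph{Halving.} In a nonatomic probability space every event can be split into two events of equal probability \citep{Sierpinski}.
\item \emph{Transfer.} If $(\tilde W,\tilde A)$ is a Euclidean random vector and $W$ has the distribution of $\tilde W$, there is a Borel function $g$ such that $(W,g(W,\tau))$ has the distribution of $(\tilde W,\tilde A)$ when $\tau$ is uniform on $[0,1]$ and independent of $W$ \citep[Theorem 6.10]{Kallenberg}.
\end{itemize}

\noindent\textbf{Proof of Proposition \ref{prop:moments}}.
Fix $f$, and write $W=(Y,X)$ and $\mathcal{K}=\mathbb{E}_I[\mathcal{Q}_f]$. In each use of Lemma \ref{lem:select} below, the coordinates projected away are $(u,v)$.

\smallskip
\emph{The set $\mathcal{K}$ is convex.} Let $Q_0,Q_1$ be integrable selections, let $\Delta=Q_1-Q_0$, and let $0<p<1$. Random weights $\phi_n\in[0,1]$ with $E[\phi_n\Delta]=pE[\Delta]$ are constructed as follows, starting from $\phi_0=p$. The event $\{0<\phi_n<1\}$ will be a union of at most $J$ disjoint events of probability $2^{-n}$, on each of which $\phi_n$ is constant.

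Given $\phi_n$, halve each of these events. If more than $J$ of the halves $B_i$ carry weights in $(0,1)$, there is a nontrivial relation $\sum_ic_iE[1_{B_i}\Delta]=\mathbf{0}_J$ among them. Add to the weights the smallest positive multiple of $\sum_ic_i1_{B_i}$ that brings one of them to $0$ or $1$. Repeat until at most $J$ such halves remain, and call the result $\phi_{n+1}$.

Weights equal to $0$ or $1$ are never changed, and $\mathbb{P}[0<\phi_n<1]\leq J2^{-n}$. So $\phi_n$ converges almost surely to an indicator $1_A$. By dominated convergence the selection $Q_0+1_A\Delta$ has mean $(1-p)E[Q_0]+pE[Q_1]$.

\smallskip
\emph{Part (i).} Suppose that a selection $Q$ has mean zero. Apply Lemma \ref{lem:select} to the distribution of $(W,Q)$ and the set
\[
\{(y,x,a,u,v):(y,x,u,v)\in\mathcal{R}(f),\ q(x,u)=a\}.
\]
This gives $(\tilde U,\tilde V)$ with $(W,\tilde U,\tilde V)\in\mathcal{R}(f)$ and $q(X,\tilde U)=Q$ almost surely. Hence $f$, paired with the conditional distribution of $\tilde U$ given $X$, is in $\mathcal{I}(\mathcal{M},F_{YX})$.

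Conversely, suppose that $(\tilde Y,\tilde X,\tilde U,\tilde V)$ satisfies Definition \ref{def:id} with $E[q(\tilde X,\tilde U)]=\mathbf{0}_J$. By transfer there is $g=(g_U,g_V)$ such that $(W,g(W,\tau))$, defined on $\Omega\times[0,1]$, has the same distribution. By Fubini's theorem $q(X,g_U(W,\tau))$ is an integrable selection for almost every fixed $\tau$, and its mean $m(\tau)\in\mathcal{K}$ satisfies $\int_0^1m(\tau)\,d\tau=\mathbf{0}_J$.

Suppose that $\mathbf{0}_J\notin\mathcal{K}$. By convexity $\mathcal{K}$ lies weakly on one side of a hyperplane through the origin, so $m(\tau)$ lies in that hyperplane for almost every $\tau$. Intersect $\mathcal{K}$ with the hyperplane and repeat the argument inside it. After $J$ steps $m(\tau)=\mathbf{0}_J$ for almost every $\tau$, which contradicts $m(\tau)\in\mathcal{K}$. So $f\in\mathcal{F}_I$.

\smallskip
\emph{Part (ii).} If there is no integrable selection, $\mathcal{K}$ is empty and $f\notin\overline{\mathcal{F}_I}$. Otherwise let $Q_0$ be one. Fix $r$ and put $\eta=h(\mathcal{Q}_f,r)$. For each real $a$, $\{\eta>a\}$ is the set on which $W$ lies in the projection of a Borel set. So $\eta$ is measurable, by Lemma \ref{lem:select} and completeness. Every integrable selection $Q$ has $r\cdot Q\leq\eta$ almost surely, so $E[\eta]$ is defined in $(-\infty,\infty]$ and $h(\mathcal{K},r)\leq E[\eta]$.

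For the reverse inequality put $\eta_n=\min\{\eta-1/n,\,n\}$. These variables are integrable, and almost surely they are less than $\eta$ and increase to $\eta$. Apply Lemma \ref{lem:select} to the distribution of $(W,\eta_n)$ and the set
\[
\{(y,x,a,u,v):(y,x,u,v)\in\mathcal{R}(f),\ r\cdot q(x,u)>a\}.
\]
This gives a selection $Q$ with $r\cdot Q>\eta_n$ almost surely. The selection equal to $Q$ on $A_k=\{\lVert Q\rVert\leq k\}$ and to $Q_0$ elsewhere is integrable, so
\[
h(\mathcal{K},r)\geq E[\eta_n1_{A_k}]+E[(r\cdot Q_0)(1-1_{A_k})].
\]
Letting $k\to\infty$ and then $n\to\infty$ yields $h(\mathcal{K},r)=E[h(\mathcal{Q}_f,r)]$.

Since $\mathcal{K}$ is nonempty and convex, $\mathbf{0}_J\in\mathsf{cl}\,\mathcal{K}$ if and only if $h(\mathcal{K},r)\geq0$ for all unit vectors $r$. This is (\ref{support}). The minimum there is attained because $h(\mathcal{K},\cdot)$, a supremum of linear functions, is lower semicontinuous.

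\smallskip
\emph{Part (iii)} follows from the definitions of the two sets. \hfill$\square$

\end{document}
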